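# Optimal Equivalence Testing of Symbolic Mealy Automata with a State Bound, up to Rare Input Characters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact learners for symbolic Mealy automata need an equivalence oracle, which a black box does not provide. Over an alphabet of $k$ characters, the Vasilevskii–Chow method replaces the oracle by $O(n^2k^{\ell+1})$ tests, provided that the minimal hypothesis has $n$ states and the target has at most $n+\ell$. We prove a counterpart for arbitrary alphabets and unknown, arbitrary measurable guards. Fix a distribution on characters from which we can sample. Call two automata *$\varepsilon$-close* if deleting a set of characters of probability less than $\varepsilon$ makes them agree on all words of all lengths. For $\varepsilon\le 1/3$, we show that $O(n^2\varepsilon^{-(\ell+1)})$ output queries find a counterexample with constant probability unless the automata are $\varepsilon$-close. This is optimal up to a constant factor in the worst case. The proof rests on a sharp removal lemma for automata.

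For targets with at most $N$ states, we derive algorithms with the same type of guarantee that use $O(\varepsilon^{-N})$ plus polynomially many output queries, for *i)* learning, given a partitioning function whose predicates have bounded VC dimension, and *ii)* checking $\omega$-regular properties, for arbitrary guards. The testing bound also extends, with an extra factor $\ell+1$, to machines with a real state vector of bounded dimension and linear updates.

## 1 Introduction

*Active automata learning* [1] builds a model of a system from two kinds of queries. An *output query* runs the system on a word. An *equivalence query* asks for a word on which a hypothesis is wrong. A black box answers only the first kind, so the second has to be simulated by testing. What we know about the learned model is then what the tests guarantee.

Irie, Waga, and Suenaga [10] gave the algorithm $\Lambda^*_M$ for *symbolic Mealy automata (s-MAs)*, whose transitions carry predicates over a possibly infinite alphabet. It learns an ordinary Mealy automaton over finitely many *essential input characters* and generalizes these characters to predicates. The essential characters are supplied by an oracle that knows the target. The authors leave open how to test equivalence efficiently against a black box, and how to justify *black-box checking* [16] in this setting.

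On the one hand, the problem is solved for finite alphabets. Suppose that there are $k$ characters, the minimal hypothesis has $n$ states, and the target has at most $n+\ell$ states. Then $O(n^2k^{\ell+1})$ tests decide equivalence [3,21]. This carries over to infinite alphabets if the possible guards of the target are known in advance [7,8,17]. With unknown guards it fails, since a fault can hide at any untested character.

On the other hand, one can test random words and obtain a PAC guarantee [1,14]. Such a guarantee concerns one distribution on words. Suppose that a controller has a wrong transition in a mode that is entered only after the input has been high for fifty steps. Short words with independent characters almost never reach this mode, although a real input signal may do so routinely.

**Contribution: equivalence testing with unknown guards.** We put the distribution on *characters* and keep the worst case over *words*. Given a distribution $\nu$ on characters, the *removal distance* between two automata is the least probability of a set of characters whose deletion makes them equivalent. In the example above, the distance is large as soon as the guards involved are wide, however deep the faulty mode lies. For the uniform distribution on $k$ characters, distance below $1/k$ means exact equivalence.

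Our main result is that the Vasilevskii–Chow bound holds for this distance over every alphabet, with $k$ replaced by $1/\varepsilon$. The Boolean algebra, the dimension of the inputs, and the complexity of the guards do not enter the bound.

The difficulty is that a distant target need not contain any path of wide guards to a fault. The probability $\varepsilon$ can be split among many narrow guards that branch and merge. Following the widest guard at each step loses a factor polynomial in $\ell$ per step. Instead, we view the target as a network, obtain a flow of value $\varepsilon$ from the max-flow min-cut theorem, and sum over all of its paths. A convexity argument then shows that splitting never helps to hide a fault.

Our contributions are as follows. Throughout, a bound on the size of the target is known, $\nu$ can be sampled, and $\varepsilon\le1/3$.

- We prove a sharp removal lemma (Theorem 5). It gives a tester with $O(n^2\varepsilon^{-(\ell+1)})$ queries (Theorem 6), and we prove a matching lower bound for adaptive randomized algorithms (Theorem 7).
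- We extend the tester to machines with real-valued state and linear updates (Theorem 9).
- We remove the equivalence oracle from the learning of s-MAs, up to removal distance $\varepsilon$, when the learned predicates have bounded VC dimension (Theorem 10). The essential characters are drawn at random.
- We give black-box checking of $\omega$-regular properties for arbitrary guards, up to deleting characters of probability less than $\varepsilon$. Its exponential term is optimal (Theorem 11).

The guarantees say that a small exceptional set of characters *exists*. The algorithms do not identify it.

### 1.1 Related Work

**Table 1.** Methods for simulating an equivalence query, with constant failure probability. All but the third row assume a state bound.

| | Alphabet | Guards of the target | Guarantee | Tests |
|---|---|---|---|---|
| **Ours** | any | unknown | all words that avoid a rare set of characters | $\Theta(n^2\varepsilon^{-(\ell+1)})$ |
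| [3,21] | $k$ characters | any | exact | $O(n^2k^{\ell+1})$ |
| [1,14] | any | unknown | most words of one distribution | $O(1/\varepsilon)$ |
| [7,8,17] | infinite | built from a known finite set | exact | finite-alphabet tests over representatives |

Table 1 compares the methods. In [4] and [2], symbolic finite automata are learned over general Boolean algebras. Like $\Lambda^*_M$, these algorithms assume an exact equivalence oracle. In [14], Maler and Mens replace the oracle by sampling and obtain a PAC guarantee.

In [8], Huang and Peleska test and learn symbolic machines exactly under a state bound. This is the closest work to ours. It requires the branching conditions of the target, obtained for example by static analysis. We require no such information and obtain a weaker conclusion, as we must.

The shape of our tests is not new. Each consists of an access word, a random middle part, and a separating word, as in the randomized methods for finite alphabets in [19,22]. In [9], random choices of representatives are evaluated experimentally, and in [12], finite test suites are reduced by selecting sub-alphabets. What we add is the distance and the tight analysis.

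In [11], Kocsis and Rot give complete test suites for weighted automata over finite alphabets. Section 3.3 treats the corresponding machines over arbitrary alphabets. Section 4 uses the counterexample analysis of Rivest and Schapire [18] and the checking loop of Peled, Vardi, and Yannakakis [16]. Turning a flow into a random path is a standard device; see [13].

## 2 Preliminaries

We write $\lambda$ for the empty word and $e$ for Euler's number. The alphabet $D$ is a measurable space with a probability distribution $\nu$, from which algorithms may draw. The output alphabet $\Gamma$ is finite.

### 2.1 Symbolic Mealy Automata

A *machine* is a tuple $M=(Q,q_0,\delta,\mathrm{out})$, where $Q$ is a finite set of states, $q_0\in Q$, and $\delta\colon Q\times D\to Q$ and $\mathrm{out}\colon Q\times D\to\Gamma$ are measurable. We extend $\delta$ to words and put $M(wa)=\mathrm{out}(\delta(q_0,w),a)$. An output query on $w\in D^+$ returns $M(w)$.

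The *guards* of a state $q$ are the nonempty sets $\{a\mid\delta(q,a)=q',\ \mathrm{out}(q,a)=o\}$. An *s-MA* is a machine whose guards are given by predicates of an effective Boolean algebra. We assume that there are countably many predicates and that they denote measurable sets. Our target $M$ is an arbitrary machine.

A *partitioning function* $P$ [4,10] maps a list of disjoint finite sets of characters to a list of predicates that partition $D$, each containing the corresponding set. Applying $P$ at every state turns a Mealy automaton over a finite subset of $D$, called an *evidence automaton*, into an s-MA that extends it.

### 2.2 The Removal Distance

**Definition 1 (Removal Distance).** We let $\mathrm{dist}_\nu(H,M)$ be the infimum of $\nu(B)$ over all measurable $B\subseteq D$ such that $H(w)=M(w)$ for every $w\in(D\setminus B)^+$.

Let $X\subseteq Q_H\times Q_M$ contain the pair of initial states. The *exit set* $B_X$ consists of the characters $a$ such that some pair in $X$ either produces two different outputs on $a$ or moves to a pair outside $X$.

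**Proposition 2.** *We have $\mathrm{dist}_\nu(H,M)=\min_X\nu(B_X)$. If $\mathrm{dist}_\nu(H,M)<\varepsilon$, the following hold.*

1. *Let $Z_1,\dots,Z_r$ be arbitrarily dependent random characters with $\Pr[Z_i\in A]\le\kappa\,\nu(A)$ for all $i$ and all measurable $A$. With probability at least $1-\kappa r\varepsilon$, the machines agree on every word over $\{Z_1,\dots,Z_r\}$.*
2. *If every nonempty intersection of a guard of $H$ with a guard of $M$ has measure at least $\varepsilon$, the machines are equivalent.*

For instance, item 1 covers a signal that switches among $r$ random levels for any length of time and on any schedule, including one chosen by feedback.

### 2.3 VC Dimension

We use three standard facts about a countable family of measurable sets of VC dimension at most $\Delta$, where $\Delta\ge 1$.

- **(V1)** It has at most $(m+1)^\Delta$ traces on any $m$ points. Conversely, a family with at most $(cm)^g$ traces on any $m\ge1$ points, where $c\ge2$, has VC dimension $O(g\log(cg))$.
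- **(V2)** With probability at least $1-\beta$, a sample of size $\mathrm{poly}(\Delta,1/\eta,\log(1/\beta))$ estimates the measures of all members within $\eta$ [20].
- **(V3)** For $\alpha\le1/2$, some set of $O((\Delta/\alpha)\log(1/\alpha))$ points meets every member of measure at least $\alpha$ [6].

## 3 Equivalence Testing of Symbolic Mealy Automata

We describe the tester and then state its analysis. All proofs are given in Appendix A.

### 3.1 Frames and Algorithm Description

**Definition 3 (Frame).** A *frame* for an $n$-state machine $H$ is a pair $(S,E)$ such that

- $S$ consists of exactly one word reaching each state, and $\lambda\in S$;
- $E$ is a set of at most $n-1$ nonempty words; and
- the vectors $(H(sv))_{v\in E}$ for $s\in S$ are pairwise distinct.

By the usual partition refinement, every minimal machine has a frame whose words have length less than $n$.

> **Algorithm 1.** Equivalence testing
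>
> **Input:** an $n$-state hypothesis $H$, a frame $(S,E)$, and $\ell,\nu,\varepsilon,\beta$.
>
> 1. If $M(sv)\ne H(sv)$ for some $s\in S$ and $v\in E$, return $sv$.
> 2. Let $\theta=e\varepsilon$. Repeat $\lceil n^2\varepsilon^{-(\ell+1)}\ln(1/\beta)/(1-\theta)\rceil$ times:
>    - draw $s\in S$ and $v\in E\cup\{\lambda\}$ uniformly;
>    - draw $j\in\{1,\dots,\ell+1\}$ with probability proportional to $\theta^{\ell+1-j}$, and draw $u\sim\nu^j$;
>    - if $M(suv)\ne H(suv)$, return $suv$.
> 3. Return "pass".

### 3.2 Correctness and Complexity

A *network* has a source $0$, a sink $\ell+1$, inner vertices $1,\dots,\ell$, and finite capacities $c(x,y)\ge0$. A *cut* is a vertex set $X$ that contains the source but not the sink. Its capacity is $\sum_{x\in X,\,y\notin X}c(x,y)$. For a path $R$, let $|R|$ be its number of edges and $c(R)$ the product of their capacities.

**Lemma 4 (Path Sums).** *Suppose that every cut has capacity at least $\varepsilon>0$, and let $\theta\ge e\varepsilon$. Then*
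$$\sum_R\theta^{\ell+1-|R|}\,c(R)\ \ge\ \varepsilon^{\ell+1},$$
*where $R$ ranges over the simple paths from the source to the sink.*

For example, let $\ell=4$ and $\theta=e\varepsilon$. A single path through all inner vertices with capacities $\varepsilon$ gives exactly $\varepsilon^5$. Two parallel paths, each with two inner vertices and capacities $\varepsilon/2$, give $2\theta^2(\varepsilon/2)^3=(e^2/4)\varepsilon^5$. The edges have become narrower, but the paths have become shorter, and the second effect is the larger.

We apply the lemma to a network whose inner vertices are the extra states of the target and whose sink stands for a fault.

**Theorem 5 (Removal Lemma).** *Let $(S,E)$ be a frame for an $n$-state machine $H$. Let $M$ have at most $n+\ell$ states and agree with $H$ on $S\cdot E$. Put*
$$\rho_j=\sum_{s\in S}\ \sum_{v\in E\cup\{\lambda\}}\ \Pr_{u\sim\nu^j}\big[M(suv)\ne H(suv)\big].$$
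*If $\mathrm{dist}_\nu(H,M)\ge\varepsilon>0$, then*
$$\sum_{j=1}^{\ell+1}(e\varepsilon)^{\ell+1-j}\rho_j\ \ge\ \varepsilon^{\ell+1}.$$

Thus, if short tests fail rarely enough, deleting a small set of characters removes all failures of all lengths. Equality holds for the combination lock at the end of Appendix A.4.

**Theorem 6 (Query Complexity).** *Let $0<\varepsilon\le1/3$ and $0<\beta<1$. Let $H$ be an $n$-state machine given with a frame, and let $M$ have at most $n+\ell$ states. Algorithm 1 makes at most*
$$n^2+11\,n^2\varepsilon^{-(\ell+1)}\ln(1/\beta)$$
*output queries. Every word that it returns is a counterexample. If $\mathrm{dist}_\nu(H,M)\ge\varepsilon$, it returns one with probability at least $1-\beta$.*

The tester is non-adaptive and never rejects a correct hypothesis. Giving up these properties does not improve the worst case, even for interval guards.

**Theorem 7 (Lower Bound).** *Let $\nu$ be uniform on $[0,1)$, and let $n\ge1$, $\ell\ge0$, and $0<\varepsilon\le1/3$. There is a minimal $n$-state machine $H$ with interval guards for which the following holds. Suppose that an adaptive randomized algorithm*

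- *accepts $M=H$ with probability at least $2/3$, and*
- *rejects with probability at least $2/3$ every $M$ that has at most $n+\ell$ states, has finite unions of intervals as guards, and satisfies $\mathrm{dist}_\nu(H,M)\ge\varepsilon$.*

*Then it makes at least $n^2\varepsilon^{-(\ell+1)}/18$ output queries in the worst case.*

The same proof applies to any algebra and distribution with $k\ge2$ disjoint predicates of measure at least $\varepsilon$. It then gives the lower bound $(n-1)^2(k-1)k^\ell/3$.

Conformance testing traditionally asks for one fixed suite that works for a whole class of targets. For this we restrict the guards. Their complexity costs a polynomial factor and leaves the base of the exponential unchanged.

**Corollary 8 (Fixed Test Suites).** *Let $H$ be minimal with $n$ states, let $N=n+\ell$ and $0<\varepsilon\le1/3$, and let $C$ be a class of predicates of VC dimension at most $d\ge1$. There is a set of*
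$$\varepsilon^{-(\ell+1)}\cdot\mathrm{poly}(N,|\Gamma|,d,\log(1/\varepsilon))$$
*words that contains a counterexample for every $M$ with at most $N$ states, guards in $C$, and $\mathrm{dist}_\nu(H,M)\ge\varepsilon$.*

### 3.3 Machines with Real-Valued State

Controllers often contain integrators or filters, so they have infinitely many configurations. A *linear machine* of dimension $N$ has an initial vector $x_\lambda\in\mathbb R^N$ and measurable maps $A\colon D\to\mathbb R^{N\times N}$ and $\mathrm{out}\colon D\to\mathbb R^{1\times N}$. Its behavior is
$$x_{wa}=A(a)\,x_w,\qquad M(wa)=\mathrm{out}(a)\,x_w.$$
The dependence on the input $a$ is arbitrary. Output queries return exact real values, and Definition 1 applies unchanged.

For example, take an s-MA with $r$ real registers, whose guards read only the input and whose updates and outputs are affine in the registers. It is a linear machine of dimension $|Q|(r+1)$.

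A *frame* for a linear machine $H$ of dimension $n\ge1$ consists of a set $S\ni\lambda$ of $n$ words and a set $E$ of $n$ nonempty words such that the matrix $(H(sv))_{s\in S,v\in E}$ is invertible.

**Theorem 9 (Linear Machines).** *Let $H$ be a linear machine of dimension $n$ given with a frame, and let $M$ be a linear machine of dimension at most $n+\ell$. Let $0<\varepsilon\le1/3$ and $0<\beta\le1/2$. If $\mathrm{dist}_\nu(H,M)\ge\varepsilon$, then $O((\ell+1)\,n^2\varepsilon^{-(\ell+1)}\log(1/\beta))$ output queries find a counterexample with probability at least $1-\beta$.*

Here there is no finite transition graph to use as a network. We construct one from a chain of subspaces, adding at each step a vector from which faults are nearly hardest to find.

## 4 Learning and Checking without Equivalence Queries

Let $M$ have at most $N$ states. We keep the two-stage design of $\Lambda^*_M$, but draw the essential characters at the start and test only over them. We write $\mathrm{row}(w)=(M(wv))_{v\in E}$.

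> **Algorithm 2.** Learning an evidence automaton
>
> **Input:** $N,\varepsilon,\beta$, and a sample size $K$.
>
> 1. Draw $K$ characters from $\nu$. Let $\Sigma_E$ be their set and $\hat\nu$ their empirical distribution. Put $\varepsilon'=\varepsilon N/(N+1)$, $S=\{\lambda\}$, and $E=\emptyset$.
> 2. While some $sa\in S\cdot\Sigma_E$ has a row that no word of $S$ has, add $sa$ to $S$. Let $H^e$ have states $S$ and initial state $\lambda$. On $a\in\Sigma_E$, the state $s$ outputs $M(sa)$ and moves to the word of $S$ with row $\mathrm{row}(sa)$.
> 3. With $n=|S|$, run Algorithm 1 on $H^e$ and $(S,E)$, with parameters $N-n$, $\hat\nu$, $\varepsilon'$, and $\beta/(4n^2)$.
> 4. If it returns a counterexample, add one of its suffixes to $E$ as in Appendix A.7, and go to step 2.
> 5. Return $H^e$.

To obtain explicit predicates, we need the partitioning function to generalize. We call $P$ *$d$-bounded for $M$* if there is a class $C$ of VC dimension at most $d$ with the following property. Take any state of $M$, and split any finite set of characters into nonempty groups, keeping together the characters that lie in the same guard of that state. On this list, $P$ returns only predicates in $C$.

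For example, suppose that the guards of each state cut $\mathbb N$ into at most $t$ intervals. Then the interval partitioning function of [10] returns unions of at most $t$ intervals, so it is $2t$-bounded.

**Theorem 10 (Learning).** *Let $0<\varepsilon\le1/3$ and $0<\beta\le1/2$. Suppose that $M$ has at most $N$ states and $P$ is $d$-bounded for $M$, where $N$ and $d\ge1$ are known. For a suitable $K$, Algorithm 2 followed by $P$ yields an s-MA $H$ with at most $N$ states such that $\mathrm{dist}_\nu(H,M)<\varepsilon$ with probability at least $1-\beta$. The number of output queries is*
$$O(\varepsilon^{-N}\log(1/\beta))+\mathrm{poly}(N,|\Gamma|,d,1/\varepsilon,\log(1/\beta)).$$

The exponential term is spent only on finding states. Suppose that we know a set $E_0$ of suffixes that separates all inequivalent states of $M$. If we start with $E=E_0$, step 2 already produces an automaton equivalent to $M$ on $\Sigma_E^+$. We can then skip the tests, and the same proof gives a bound polynomial in the parameters above and $|E_0|$.

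Checking a property needs no predicates at all. Let $\mathcal A$ be a nondeterministic symbolic Büchi automaton over $D\times\Gamma$ with $p$ states. An input in $D^\omega$ is *violating* if $\mathcal A$ accepts it together with the outputs that $M$ produces on it.

**Theorem 11 (Black-Box Checking).** *Let $0<\varepsilon\le1/3$ and $0<\beta\le1/3$. There is an algorithm that, for any machine $M$ with at most $N$ states, makes*
$$O(\varepsilon^{-N}\log(1/\beta))+\mathrm{poly}(N,p,1/\varepsilon,\log(1/\beta))$$
*output queries and returns either "pass" or a violating input $uv^\omega$. If $(D\setminus B)^\omega$ contains a violating input for every $B$ with $\nu(B)<\varepsilon$, it returns a violating input with probability at least $1-\beta$. Any algorithm with this guarantee needs at least $\varepsilon^{-N}/3$ queries in the worst case, already for $p=2$.*

The size of the property does not appear in the exponent.

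## 5 Conclusions and Future Work

Given a state bound, a symbolic black box with unknown guards can be tested up to removal distance $\varepsilon\le1/3$ at the cost of testing an ordinary Mealy automaton with $1/\varepsilon$ characters. In the worst case no algorithm does better by more than a constant factor. This gives learning and black-box checking a guarantee for inputs of unbounded length, using output queries only.

We have not evaluated the algorithms experimentally. Our results also do not cover guards that read registers or earlier inputs. Such guards can hide faults on pairs of characters of measure zero, so they call for a different distance. Another open question is whether the factor $\ell+1$ in Theorem 9 is necessary.

## A Omitted Proofs

### A.1 Proof of Proposition 2

A word that avoids $B_X$ keeps the pair of states inside $X$ and produces equal outputs. Hence the distance is at most $\nu(B_X)$. Conversely, suppose that the machines agree on $(D\setminus B)^+$. Let $X$ be the set of pairs reachable by words over $D\setminus B$. Then $B_X\subseteq B$. This proves the formula.

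Now choose $X$ with $\nu(B_X)<\varepsilon$. Item 1 is a union bound over the events $Z_i\in B_X$. For item 2, note that $B_X$ is a union of intersections of a guard of $H$ with a guard of $M$. Its measure is less than $\varepsilon$, so it is empty. ∎

### A.2 Proof of Lemma 4

By the max-flow min-cut theorem [5], there is a flow $f\le c$ of value exactly $\varepsilon$. After cancelling cycles, its support is acyclic, and no flow enters the source or leaves the sink. Let $t_x=\sum_yf(x,y)$, so that $t_0=\varepsilon$.

Draw a random path from the source by moving from $x$ to $y$ with probability $f(x,y)/t_x$. The path is simple and ends at the sink. By flow conservation and induction in topological order, it visits an inner vertex $x$ with probability $\sigma_x=t_x/\varepsilon$. In particular, $0\le\sigma_x\le1$.

Below, $x$ ranges over inner vertices. A path $R$ in the support has probability $f(R)/(\varepsilon\prod_{x\in R}t_x)$, and it misses exactly $\ell+1-|R|$ inner vertices. By Jensen's inequality,
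$$\sum_R\theta^{\ell+1-|R|}c(R)\ \ge\ \varepsilon\,\mathbb E\Big[\prod_{x\in R}t_x\prod_{x\notin R}\theta\Big]\ \ge\ \varepsilon\exp\sum_x\big(\sigma_x\ln t_x+(1-\sigma_x)\ln\theta\big),$$
where $0\ln0=0$. Since $t_x=\varepsilon\sigma_x$ and $\theta\ge e\varepsilon$, each summand satisfies
$$\sigma_x\ln t_x+(1-\sigma_x)\ln\theta\ \ge\ \ln\varepsilon+\sigma_x\ln\sigma_x+1-\sigma_x\ \ge\ \ln\varepsilon.$$
There are $\ell$ summands, so the result follows. ∎

### A.3 Proofs of Theorems 5 and 6

*Faulty steps.* The *row* of a state of $H$ or $M$ is the vector of its last outputs on the words of $E$. The states of $H$ have distinct rows. For a state $x$ of $M$, let $\tau(x)$ be the state of $H$ with the same row, or an arbitrary state of $H$ if there is none.

For $s\in S$, let $x_s$ be the state of $M$ after $s$. Since the machines agree on $S\cdot E$, the state of $H$ after $s$ is $\tau(x_s)$. Hence the $n$ states $x_s$ are distinct. We call them *base states*, and we call the other states of $M$ *extra*. There are at most $\ell$ extra states.

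Call a step $(x,a)$ *faulty* if
$$\mathrm{out}_M(x,a)\ne\mathrm{out}_H(\tau(x),a)\quad\text{or}\quad\tau(\delta_M(x,a))\ne\delta_H(\tau(x),a).$$
Starting from $x_s$ and $\tau(x_s)$, as long as no step is faulty, the outputs agree and $H$ is in state $\tau(x)$ whenever $M$ is in state $x$. This gives the following observation.

> (∗) If the first faulty step of the run on $u$ from $x_s$ is its last step, then $M(suv)\ne H(suv)$ for some $v\in E\cup\{\lambda\}$.

Indeed, if the outputs of that step differ, take $v=\lambda$. Otherwise the two successor states have different rows, by the definition of $\tau$, and some $v\in E$ separates them.

*The network.* Take the extra states as inner vertices, adding isolated vertices to reach $\ell$. For any state $x$ of $M$ and any extra state $y$, put
$$c(x,y)=\nu\{a\mid(x,a)\text{ is not faulty and }\delta_M(x,a)=y\},\qquad c(x,\ell+1)=\nu\{a\mid(x,a)\text{ is faulty}\}.$$
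Merge the base states into the source by setting $c(0,\cdot)=\sum_{s\in S}c(x_s,\cdot)$.

Given a cut, let $Y$ consist of the base states and the extra states in the cut. Let $B$ be the set of characters that, from some state in $Y$, are faulty or lead outside $Y$. By the union bound, $\nu(B)$ is at most the capacity of the cut. A word that avoids $B$ starts at $x_\lambda\in Y$, stays in $Y$, and takes no faulty step. So the machines agree on $(D\setminus B)^+$, and $\nu(B)\ge\varepsilon$. Every cut therefore has capacity at least $\varepsilon$.

*Counting failures.* Let $R$ be a simple source–sink path with $j$ edges. For $s\in S$ and $u\sim\nu^j$, consider the event that the run from $x_s$ visits the inner vertices of $R$ in order by $j-1$ steps that are not faulty, and then takes a faulty step. The probabilities of these events, summed over $s$, equal $c(R)$.

For fixed $s$ and $j$, different paths give disjoint events, because $M$ is deterministic. By (∗), we get $\sum_{|R|=j}c(R)\le\rho_j$. Lemma 4 with $\theta=e\varepsilon$ now proves Theorem 5. ∎

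For Theorem 6, suppose that $\mathrm{dist}_\nu(H,M)\ge\varepsilon$ and that step 1 finds nothing. We have $|S|\cdot|E\cup\{\lambda\}|\le n^2$ and $\sum_j\theta^{\ell+1-j}\le1/(1-\theta)$. By Theorem 5, each iteration of step 2 finds a counterexample with probability at least
$$\alpha=(1-\theta)\,\varepsilon^{\ell+1}/n^2.\tag{1}$$
All $\lceil\alpha^{-1}\ln(1/\beta)\rceil$ iterations fail with probability at most $\beta$. The query bound follows from $1-\theta\ge1-e/3>1/11$ and $|S|\cdot|E|\le n^2-1$. ∎

### A.4 Proof of Theorem 7

We construct a random machine $M$ at distance at least $\varepsilon$ from $H$ such that $\Pr[M(w)\ne H(w)]\le\alpha$ for every fixed word $w$.

This implies a lower bound of $1/(3\alpha)$. Fix the random choices of an algorithm with $q$ queries, and run it against $H$. Except with probability at most $q\alpha$, the machine $M$ gives the same answers and hence the same verdict. So $q\alpha\ge1/3$.

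*The hypothesis for $n\ge2$.* Let $r=n-2$, $I=[0,\varepsilon)$, and $\bar I=[\varepsilon,1)$. The machine $H$ has states $y_r,\dots,y_0,z$ and starts in $y_r$.

- For $k\ge1$, the state $y_k$ moves to $y_{k-1}$ on $I$. All other steps lead to $z$.
- The output is $1$ on the steps from $y_0$ on $\bar I$, and $0$ elsewhere.

From $y_k$, the words with last output $1$ are those in $I^k\bar I$. From $z$, there are none. All states are reachable, so $H$ is minimal.

*The random target.* Choose the following independently and uniformly:

- $i,j\in\{0,\dots,r\}$;
- an arc $J_0$ of length $\varepsilon$ in $\bar I$, viewed as a circle;
- arcs $J_1,\dots,J_\ell$ of length $\varepsilon$ in $[0,1)$, viewed as a circle.

To obtain $M$, add states $x_1,\dots,x_\ell$ to $H$ and write $x_{\ell+1}=y_j$. Redirect the steps from $y_{r-i}$ on $J_0$ to $x_1$, keeping their outputs. For $1\le k\le\ell$, the state $x_k$ outputs $0$, moves to $x_{k+1}$ on $J_k$, and moves to $z$ otherwise.

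On every word in $I^iJ_0J_1\cdots J_\ell I^j\bar I$, the machine $M$ outputs $1$ and $H$ outputs $0$. Each factor has measure at least $\varepsilon$, so such a word survives the deletion of any set of smaller measure. Hence $\mathrm{dist}_\nu(H,M)\ge\varepsilon$.

*One query.* Suppose that $M(w)\ne H(w)$. The run of $M$ must take a redirected step before its last step. So $w$ begins with exactly $i$ characters of $I$, followed by a character of $J_0$. From then on $H$ is in $z$, which forces $M(w)=1$. The next $\ell$ characters therefore lie in $J_1,\dots,J_\ell$ and bring $M$ to $y_j$.

They are followed by some number $h$ of characters of $I$ and then by a character $b\in\bar I$. If $b$ ends the word, then $j=h$. Otherwise $b$ must take a redirected step to avoid $z$, so $j=h+r-i$.

Thus $w$ determines $i$, $j$, and one point that each arc must contain. We may take
$$\alpha=\frac1{(n-1)^2}\cdot\frac{\varepsilon}{1-\varepsilon}\cdot\varepsilon^\ell,$$
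which gives $1/(3\alpha)\ge n^2\varepsilon^{-(\ell+1)}/18$.

For the variant with $k$ disjoint predicates, let $I$ be one of them and $\bar I$ its complement. Choose $J_0$ among the other $k-1$ predicates and $J_1,\dots,J_\ell$ among all $k$.

*The case $n=1$.* Let $H$ always output $0$, and choose independent uniform arcs $J_0,\dots,J_\ell$ of length $\varepsilon$ in $[0,1)$. The *combination lock* $M$ has states $x_0,\dots,x_\ell$ and starts in $x_0$. For $k<\ell$, it moves from $x_k$ to $x_{k+1}$ on $J_k$. All other steps lead to $x_0$. It outputs $1$ only from $x_\ell$ on $J_\ell$.

As before, the distance is at least $\varepsilon$. If $M(w)=1$, the last $\ell+1$ characters of $w$ lie in $J_0,\dots,J_\ell$. So we may take $\alpha=\varepsilon^{\ell+1}$. ∎

### A.5 Proof of Corollary 8

Choose a frame with words of length less than $n$. The words drawn in step 2 of Algorithm 1 then have length at most $3N$. Consider the sets $\{w\mid |w|\le3N,\ M(w)\ne H(w)\}$, where $M$ ranges over machines with at most $N$ states and guards in $C$.

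On $m$ given words, such a set is determined by the number of states and by the traces of at most $N^2|\Gamma|$ guards, possibly absent, on at most $3Nm$ characters. By (V1), there are at most $N((3Nm+1)^d+1)^{N^2|\Gamma|}$ possibilities. Hence this family has VC dimension $\mathrm{poly}(N,|\Gamma|,d)$.

If $M$ agrees with $H$ on $S\cdot E$ and is at distance at least $\varepsilon$, then by (1) its set has measure at least $\alpha$ under the distribution of step 2. Take $S\cdot E$ together with the set given by (V3). ∎

### A.6 Proof of Theorem 9

Let $\gamma=(\ell+1)/(\ell+2)$. We use the tests of Algorithm 1, but draw the length $j\ge1$ with probability $(1-\gamma)\gamma^{j-1}$. Suppose that the machines agree on $S\cdot E$. It suffices to show that one test succeeds with probability at least
$$\frac{\varepsilon^{\ell+1}}{e\,(\ell+1)\,n(n+1)}.\tag{2}$$
By padding with zero coordinates, we assume that $M$ has dimension exactly $n+\ell$.

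*Faulty steps.* Let $x_w$ and $y_w$ be the state vectors of $M$ and $H$. Let $O_M$ and $O_H$ be the linear maps that send a state vector to its last outputs on the words of $E$. By the definition of a frame, $O_H$ is invertible and the vectors $y_s$ for $s\in S$ are independent. Put $\tau=O_H^{-1}O_M$. Then $\tau x_s=y_s$, so $V_0=\mathrm{span}\{x_s\mid s\in S\}$ has dimension $n$.

Call $(x,a)$ *faulty* if
$$\mathrm{out}_M(a)x\ne\mathrm{out}_H(a)\tau x\quad\text{or}\quad\tau A_M(a)x\ne A_H(a)\tau x.$$
Observation (∗) holds as before. For fixed $a$, the vectors $x$ for which $(x,a)$ is not faulty form a subspace.

Let $T_x\in\{1,2,\dots,\infty\}$ be the time of the first faulty step from $x$ on independent characters drawn from $\nu$. Put $h(x)=\mathbb E[\gamma^{T_x}]$. Fix $\eta>0$ and let $g=h+\eta$. Conditioning on the first character gives
$$g(x)-(1-\gamma)\eta\ \ge\ \gamma\Big(\Pr_a[(x,a)\text{ faulty}]+\mathbb E_a\big[\mathbf 1_{(x,a)\text{ not faulty}}\;g(A_M(a)x)\big]\Big).\tag{3}$$

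*A chain of subspaces.* For $k=1,\dots,\ell$, define
$$\pi_k=\inf\{g(x)\mid x\notin V_{k-1}\}.$$
Choose $b_k\notin V_{k-1}$ with $g(b_k)\le\pi_k+(1-\gamma)\eta$, and put $V_k=V_{k-1}+\mathbb Rb_k$. Then $V_\ell$ is the whole space, and $\pi_1\le\dots\le\pi_\ell$. Also put $\pi_0=\sum_{s\in S}g(x_s)$ and $\pi_{\ell+1}=1$.

The *level* of a step $(x,a)$ is $\ell+1$ if the step is faulty. Otherwise it is the least $k$ with $A_M(a)x\in V_k$. Define
$$c(0,k)=\sum_{s\in S}\nu\{a\mid(x_s,a)\text{ has level }k\},\qquad c(i,k)=\nu\{a\mid(b_i,a)\text{ has level }k\}\quad(1\le i\le\ell).$$
A step of level $k\in\{1,\dots,\ell\}$ ends outside $V_{k-1}$, where $g\ge\pi_k$. So (3) gives
$$\pi_i\ \ge\ \gamma\sum_{k=1}^{\ell+1}c(i,k)\,\pi_k\qquad(0\le i\le\ell).\tag{4}$$

Fix $j\in\{0,\dots,\ell\}$. Let $B$ be the set of characters whose level exceeds $j$ at some $x_s$ or at some $b_i$ with $i\le j$. These vectors span $V_j$. By linearity, a character outside $B$ maps $V_j$ into itself and is faulty nowhere on $V_j$. Since $x_\lambda\in V_j$, the machines agree on $(D\setminus B)^+$. Hence
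$$\sum_{i\le j}\ \sum_{k>j}c(i,k)\ \ge\ \nu(B)\ \ge\ \varepsilon.\tag{5}$$

*A flow.* Inequality (5) covers only the cuts $\{0,\dots,j\}$. We compensate by using the monotonicity of $\pi$. Take vertices $0,\dots,\ell+1$ and $1',\dots,\ell'$, with these edges:

- $i\to k'$ with capacity $c(i,k)$, for $0\le i\le\ell$ and $1\le k\le\ell$;
- $i\to\ell+1$ with capacity $c(i,\ell+1)$, for $0\le i\le\ell$;
- $k'\to m$ with infinite capacity, for $1\le m\le k\le\ell$.

Given a cut of finite capacity, let $j$ be the largest $k$ with $k'$ in the cut, or $0$ if there is none. The cut contains $0,\dots,j$, so its capacity is at least $\varepsilon$ by (5).

There is therefore a flow of value $\varepsilon$ that is a weighted sum of simple source–sink paths. Delete the primed vertices from these paths. This gives a flow $f$ of value $\varepsilon$ on $\{0,\dots,\ell+1\}$.

Flow from $i$ to an inner vertex $m$ came through some $k'$ with $k\ge m$, and then $\pi_k\ge\pi_m$. So (4) implies
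$$\pi_i\ \ge\ \gamma\sum_mf(i,m)\,\pi_m\qquad(0\le i\le\ell).$$
Substitute this inequality into itself repeatedly, keeping only the simple paths to the sink. With $f$ as the capacity function, every cut has capacity at least $\varepsilon$. Lemma 4 with $\theta=1\ge e\varepsilon$ gives
$$\pi_0\ \ge\ \sum_R\gamma^{|R|}f(R)\ \ge\ \gamma^{\ell+1}\varepsilon^{\ell+1}\ \ge\ \varepsilon^{\ell+1}/e.$$
Letting $\eta\to0$, we obtain $\sum_sh(x_s)\ge\varepsilon^{\ell+1}/e$.

Given $s$, the drawn length equals the time of the first faulty step with probability $(1-\gamma)h(x_s)/\gamma=h(x_s)/(\ell+1)$. There are $n$ choices of $s$ and $n+1$ choices of $v$, so (∗) yields (2). ∎

### A.7 Proofs of Theorems 10 and 11

We first analyze the loop. For later use, we allow it to be resumed from step 5 with a further counterexample over $\Sigma_E$ of length at most $L$.

**Lemma 12.** *The loop makes $O(\varepsilon^{-N}\log(1/\beta))+\mathrm{poly}(N,K,L)$ queries in total. With probability at least $1-\beta/2$, every $H^e$ that reaches step 5 satisfies $\mathrm{dist}_{\hat\nu}(H^e,M)<\varepsilon'$, where $M$ is restricted to $\Sigma_E$.*

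*Proof.* The words of $S$ have distinct rows, so $|S|\le N$. The set $S$ is prefix-closed, so $H^e$ reaches the state $s$ on the word $s$.

We process a counterexample $w=a_1\cdots a_m$ as in [18]. For $0\le i<m$, let $s_i$ be the state of $H^e$ after $a_1\cdots a_i$, and query $o_i=M(s_ia_{i+1}\cdots a_m)$. Then $o_0=M(w)$ and $o_{m-1}=H^e(w)$. Hence $o_{i-1}\ne o_i$ for some $1\le i<m$. Add $a_{i+1}\cdots a_m$ to $E$.

This suffix separates $s_{i-1}a_i$ from $s_i$, the only word of $S$ that had the same row. So step 2 enlarges $S$. Consequently, step 3 is executed at most once for each value of $n$, and always with $|E|\le n-1$.

If the first step of Algorithm 1 finds no counterexample, then $(S,E)$ is a frame for $H^e$, and Theorem 6 applies. The failure probabilities sum to at most $\sum_n\beta/(4n^2)<\beta/2$.

We have $\varepsilon'^{-N}\le e\,\varepsilon^{-N}$ and $\varepsilon'\le1/3$. So all calls of Algorithm 1 together cost at most
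$$N^3+11e\,\varepsilon^{-N}\sum_{n\ge1}n^2\,3^{-(n-1)}\ln(4n^2/\beta)=N^3+O(\varepsilon^{-N}\log(1/\beta))$$
queries. The rows and outputs in step 2 cost $O(N^2K)$ queries. A test word is at most $N$ characters longer than the longest word of $E$, so every counterexample has length at most $L+N^2$. Processing the counterexamples costs at most $N(L+N^2)$ queries. ∎

In both remaining proofs, let $\eta=\varepsilon-\varepsilon'=\varepsilon/(N+1)$.

*Proof of Theorem 10.* Fix $M$ and the class $C$. Consider the exit sets $B_X$ between $M$ and all machines with at most $N$ states and guards in $C$. This family does not depend on the sample. On $m$ characters it has at most
$$N\,2^{N^2}\big((m+1)^d+1\big)^{N^2|\Gamma|}$$
traces. By (V1) and (V2), a polynomial $K$ ensures, with probability at least $1-\beta/2$, that $\hat\nu$ and $\nu$ differ by at most $\eta$ on all of these sets.

At each state $s$ of $H^e$, group the characters of $\Sigma_E$ by successor and output, and apply $P$ to the nonempty groups. Two characters in the same guard of $\delta_M(q_0,s)$ belong to the same group. So the resulting s-MA $H$ has guards in $C$. It extends $H^e$, and therefore Proposition 2 and Lemma 12 give
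$$\mathrm{dist}_\nu(H,M)\ \le\ \mathrm{dist}_{\hat\nu}(H^e,M)+\eta\ <\ \varepsilon$$
with probability at least $1-\beta$. ∎

*Proof of Theorem 11.* The product of $M$ and $\mathcal A$ has at most $Np$ vertices. Label each ordered pair of vertices with the set of input characters that allow that move. For a set $F$ of such pairs, let $B_F$ be the union of their labels. There are at most $2^{(Np)^2}$ sets $B_F$. By Hoeffding's inequality, some $K=O(((Np)^2+\log(1/\beta))/\eta^2)$ ensures, with probability at least $1-\beta/2$, that
$$\nu(B_F)\le\hat\nu(B_F)+\eta\quad\text{for all }F.\tag{6}$$

Run Algorithm 2. Whenever it reaches step 5, check the finite automaton $H^e$ against $\mathcal A$. If $H^e$ has no violating input over $\Sigma_E$, answer "pass". Otherwise take a violating input $uv^\omega$ of $H^e$ with $|u|,|v|\le Np$, and query all nonempty prefixes of $uv^{2N}$. If one of them is a counterexample, resume the loop with it. If none is, return $uv^\omega$. The query bound follows from Lemma 12 with $L=(2N+1)Np$.

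A returned input is violating for $M$. To see this, view both machines after $u$ as Mealy automata over the single letter $v$, with blocks of outputs. They have at most $N$ states each and agree for $2N$ steps. By Moore's bound [15], they agree forever.

Now suppose that the answer is "pass" and that (6) and the conclusion of Lemma 12 hold. There is a set $B\subseteq\Sigma_E$ with $\hat\nu(B)<\varepsilon'$ such that $M$ and $H^e$ agree on all words over $\Sigma_E\setminus B$. So $M$ has no violating input over $\Sigma_E\setminus B$.

Let $F$ be the set of pairs whose label contains no character of $\Sigma_E\setminus B$. Then $\hat\nu(B_F)\le\hat\nu(B)$, and (6) gives $\nu(B_F)<\varepsilon$.

If a violating input avoided $B_F$, its accepting run in the product would use no pair of $F$. We could then replace each of its characters by one from $\Sigma_E\setminus B$ that allows the same move. This would give a violating input over $\Sigma_E\setminus B$, a contradiction. Hence deleting $B_F$ removes every violation, which proves the guarantee.

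For the lower bound, let $\mathcal A$ accept the traces that contain the output $1$. The constant-$0$ machine has no violating input. The combination lock of Appendix A.4 with $\ell=N-1$ has one after any deletion of measure less than $\varepsilon$. Distinguishing them takes at least $\varepsilon^{-N}/3$ queries. ∎
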